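# Minimax-Optimal and Agile Q-Learning via Randomized Learning Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Q-learning can explore without bonuses by drawing its learning rates at random. In episodic tabular MDPs with $S$ states, $A$ actions, horizon $H$ and $T$ episodes, the best regret bound known for this mechanism is $\widetilde O(\sqrt{H^5SAT})$, a factor $H$ above the minimax rate. We close this gap. Our algorithm, TreeRandQ, explores only through Beta-distributed learning rates, recomputes the visited Q-value at every step, uses $\widetilde O(HSA)$ memory, and does not need to know $T$. Its regret is $\widetilde O(\sqrt{H^3SAT})$ for every $T$. Although it computes no variance estimate, it also attains the sharper bound $\widetilde O(\sqrt{\mathsf{var}\cdot HSAT}+H^2SA)$, where $\mathsf{var}\le H^2$ measures the total variance of an episode. For a minimal suboptimality gap $\Delta_{\min}$, we improve the logarithmic regret of randomized Q-learning from $\widetilde O(H^6SA/\Delta_{\min})$ to $\widetilde O(H^3SA/\Delta_{\min})$. We also prove a finer bound that charges each suboptimal action its own variance divided by its own gap.

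## 1 Introduction

Model-free reinforcement learning (RL) updates value estimates directly from observed transitions and so avoids storing a transition model. Most of its regret theory concerns Q-learning with exploration bonuses (Jin et al., 2018). With variance reduction and Bernstein-type bonuses, these methods reach the minimax rate $\sqrt{H^3SAT}$ for large $T$ (Zhang et al., 2020; Li et al., 2021).

Sampling is an alternative to designing bonuses. Tiapkin et al. (2023) showed that an ensemble of Q-values trained with random learning rates explores efficiently, provided that the policy is updated in stages. Wang, Xu and Chi (2025) repaired a gap in that analysis and introduced RandomizedQ, which is *agile*: it updates the policy after each transition. Both papers obtain regret $\widetilde O(\sqrt{H^5SAT})$.

Tiapkin et al. (2023, Section 6) conjectured that variance reduction could make learning-rate randomization optimal, and named the statistical dependencies in the analysis as the obstacle. Wang et al. (2025) also leave this open. We address the following question.

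<p align="center"><i>Are random learning rates enough to explore at the <b>minimax rate</b>, with <b>model-free memory</b> and <b>step-wise updates</b>?</i></p>

### 1.1 Main contribution

The answer is yes, in the setting of Wang et al. (2025).

- We give TreeRandQ, which applies random learning rates to the decreases of the value function between snapshots. It uses no bonus, variance estimate or mixing schedule.
- We prove an anytime regret bound $\widetilde O(\sqrt{\mathsf{var}\cdot HSAT}+H^2SA)$, which implies the minimax rate for every $T$ (Theorem 1). This confirms the conjecture above, with a multilevel form of variance reduction.
- We prove gap-dependent bounds that save a factor $H^3$ over Wang et al. (2025), up to logarithms, and adapt to individual gaps and variances (Theorem 2).
- We show that the minimum of logarithmically many randomized averages is a Bernstein-type lower confidence bound for any nonnegative target of finite variance (Lemma 2). Its error does not depend on the range of the target.

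| Method | Step-wise updates | Gap-independent regret | Gap-dependent regret |
|---|---|---|---|
| Staged-RandQL (Tiapkin et al., 2023) | ✗ | $\sqrt{H^5SAT}$ | none |
| PSQL (Agrawal et al., 2025) | ✓ | $\sqrt{H^5SAT}$ | none |
| RandomizedQ (Wang et al., 2025) | ✓ | $\sqrt{H^5SAT}$ | $H^6SA/\Delta_{\min}$ |
| **TreeRandQ (this paper)** | ✓ | $\sqrt{H^3SAT}$ | $H^3SA/\Delta_{\min}$ |

*Table 1. Tractable model-free methods that explore by sampling. Logarithmic factors are omitted.*

### 1.2 Related works

**Q-learning with bonuses.** Li et al. (2021) obtain regret $\widetilde O(\sqrt{H^3SAT}+H^6SA)$. Y. Chen et al. (2026, Section 5.5) note that the known online model-free methods are not optimal over the full range of $T$. Gap-dependent bounds were developed by Yang et al. (2021), Zheng et al. (2025) and Zhang et al. (2026).

**Model-based methods.** Randomized exploration reaches the minimax rate for large $T$ when a model is stored (Tiapkin et al., 2022; Xiong et al., 2022). The bonus-free ensemble method of Cassel and Rosenberg (2026) is also variance-adaptive, but it stores empirical models and has an additive term $H^3S^2A$. With bonuses and a model, Zhang et al. (2024) obtain a bound of the same form as Theorem 1. Our variance measures follow that paper, Zhou et al. (2023) and S. Chen et al. (2025).

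**Ideas we build on.** Beta learning rates and optimistic selection from an ensemble are due to Tiapkin et al. (2023). Z. Chen, Lu and Zhang (2026) decompose monotone optimistic value iterates along the binary expansion of time, and bound the total variance of the differences through Bellman inequalities. We use the same decomposition. Their method has a generative model, explicit confidence bonuses and a cap on the change per iteration. None of these is present here, and Lemma 4 takes the place of the cap. We also use the notions of strong optimism and surplus of Simchowitz and Jamieson (2019). Stopping at the first suboptimal action follows Dann et al. (2021).

**Notation.** We write $[n]=\{1,\dots,n\}$ and $y_+=\max\{y,0\}$. The symbol $\lesssim$ hides universal constants, and $\widetilde O$ also hides logarithmic factors. For a confidence level $\delta$, let $\iota_t=\log(3HSAt/\delta)$ and $\iota=\iota_T$.

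## 2 Problem Setup

**Finite-horizon MDPs.** Let $\mathcal S$ and $\mathcal A$ have sizes $S$ and $A$. Each *triple* $x=(h,s,a)\in[H]\times\mathcal S\times\mathcal A$ has a deterministic reward $r_x\in[0,1]$ and an unknown next-state distribution $P_x$. An episode starts at a fixed state $s_1$ and visits triples $x_h=(h,s_h,a_h)$ for $h\in[H]$.

For a sequence $f=(f_h)$ of functions on $\mathcal S$, we write $P_xf$ and $\mathrm{Var}_x(f)$ for the mean and variance of $f_{h+1}$ under $P_x$. Operations on such sequences are pointwise.

**Values and Bellman equations.** Policies are deterministic and Markov. With $V^\pi_{H+1}=V^\star_{H+1}=0$,
$$V_h^\pi(s)=r_x+P_xV^\pi\quad\text{for }x=(h,s,\pi_h(s)),$$
$$Q^\star(x)=r_x+P_xV^\star,\qquad V_h^\star(s)=\max_aQ^\star(h,s,a).$$

**Variances.** Let $\sigma_x^\star=\sqrt{\mathrm{Var}_x(V^\star)}$, and let $\mathbb E_{\pi,h,s}$ denote expectation when $\pi$ is run from state $s$ at step $h$. Define
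$$\mathsf{var}=\max_\pi\min_{V\in\{V^\star,V^\pi\}}\mathbb E_{\pi,1,s_1}\sum_{i=1}^H\mathrm{Var}_{x_i}(V),\qquad \mathsf{var}^{\rm c}=\max_{\pi,h,s}\mathbb E_{\pi,h,s}\sum_{i=h}^H(\sigma^\star_{x_i})^2 .$$
Both vanish in deterministic MDPs. Inequality (13) below gives $\mathsf{var}\le\mathsf{var}^{\rm c}\le H^2$ and $\mathsf{var}\le2HV_1^\star(s_1)$.

**Learning goal.** If $\pi^t$ is played in episode $t$, the regret is
$$\mathrm{Regret}_T=\sum_{t=1}^T(V_1^\star-V_1^{\pi^t})(s_1).$$

## 3 Optimal and Agile Randomized Q-Learning

### 3.1 Motivation

**Where the factor $H$ is lost.** To forget outdated targets, existing randomized methods effectively use the latest $1/H$ fraction of their samples. This costs a factor $\sqrt H$. Bounding fluctuations by the range of the target instead of its variance costs another $\sqrt H$. Bonus-based methods recover both factors by splitting the target into a reference and a correction, and estimating the variance of each.

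**Challenges with random learning rates.** The existing optimism proofs replace every target by the fixed function $V^\star$, which separates the targets from the random weights. A correction is a difference of learned functions that depend on earlier learning rates, so this replacement no longer suffices. Moreover, each restart of an ensemble introduces a prior bias of order $H$, which makes frequent restarts expensive.

We give each ensemble a target that is *frozen* throughout its lifetime and *nonnegative*. Freezing removes the dependence. Nonnegativity lets us put the prior at zero, so its bias is proportional to the mean of the target. These means telescope, and some ensembles can then be restarted in every episode.

### 3.2 Algorithm description

Let $Q^t$ and $V^t$ be the tables at the start of episode $t$. Set $V^0=V^1$, where $V^0_h\equiv H-h+1$.

**Snapshots.** For an integer $\tau\ge1$, let $2^{\ell}$ be the largest power of two dividing $\tau$. We call $\ell$ the *level* of $\tau$, and define
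$$p(\tau)=\tau-2^\ell,\qquad I_\tau=[\tau,\tau+2^\ell),$$
$$\mathcal C(t)=\{\tau:t\in I_\tau\}=\{t,p(t),p(p(t)),\dots\}\setminus\{0\}.$$
For example, $\mathcal C(11)=\{8,10,11\}$. This is the indexing of a Fenwick (1994) tree.

**Ensembles.** A *link* is a pair $(u,\tau)$ with $u\in\{0,p(\tau)\}$. During $I_\tau$, each triple $x$ keeps $J_\tau$ estimates $Z_j^{u,\tau}(x)$ of $P_x(V^u-V^\tau)$. They start at zero and are discarded when $I_\tau$ ends.

> **Algorithm 1: TreeRandQ**
>
> Initialize $Q(h,s,a)=V_h(s)=H-h+1$ and $V_{H+1}=0$.
>
> For $t=1,2,\dots$ and $h=1,\dots,H$:
>
> 1. Play $a_h\in\arg\max_aQ(h,s_h,a)$, with a fixed tie-breaking rule, and observe $s_{h+1}$. Set $x=(h,s_h,a_h)$ and $B^0=0$.
> 2. For $\tau\in\mathcal C(t)$ in increasing order:
>    - Let $m$ be the number of earlier visits to $x$ during $I_\tau$.
>    - For each $u\in\{0,p(\tau)\}$ and $j\in[J_\tau]$, draw a fresh $w\sim\mathrm{Beta}(1/J_\tau,\,1+m/J_\tau)$ and update
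>    $$Z_j^{u,\tau}(x)\leftarrow(1-w)Z_j^{u,\tau}(x)+w\,(V^u_{h+1}-V^\tau_{h+1})(s_{h+1}).$$
>    - Set $B^\tau=\max_{u\in\{0,p(\tau)\}}\{B^u+\min_jZ_j^{u,\tau}(x)\}$.
> 3. Update $Q(x)\leftarrow\min\{Q(x),\ r_x+(H-h-B^t)_+\}$ and $V_h(s_h)\leftarrow\max_aQ(h,s_h,a)$.

The learning rates have the law used by Tiapkin et al. (2023), with the inflation coefficient and the prior count both equal to the ensemble size.

**Optimism and agility.** The smallest member of an ensemble is a cautious estimate of how far the value has fallen. Hence $H-h-B^t$ is an optimistic estimate of $P_xV^t$. It is recomputed at every visit from the newest transition and the current value function, so no update waits for a stage boundary.

## 4 Theoretical Guarantee

Throughout, $J_\tau=\lceil c\,\iota_\tau\rceil$ for a sufficiently large universal constant $c$.

### 4.1 Gap-independent minimax regret guarantee

**Theorem 1.** *Let $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 satisfies, simultaneously for all $T\ge1$,*
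$$\mathrm{Regret}_T\lesssim\sqrt{\iota^3\,\mathsf{var}\cdot HSAT}+\iota^9H^2SA .$$
*In particular, $\mathrm{Regret}_T\le\widetilde O\big(\min\{\sqrt{H^3SAT},\,HT\}\big)$.*

The proof is in Appendix C. The second bound improves Theorem 1 of Wang et al. (2025) by a factor $H$, up to logarithms. It matches the lower bound $\Omega(\sqrt{H^3SAT})$, which holds for $T\gtrsim HSA$ under mild size conditions (Jin et al., 2018; Domingues et al., 2021).

**Remark 1 (Adaptivity).** With no change of parameters, the regret is $\widetilde O(H^2SA)$ in deterministic MDPs. In every MDP it is $\widetilde O(\sqrt{V_1^\star(s_1)H^2SAT}+H^2SA)$.

**Technical challenges.** There are two main difficulties.

- The random weights must provide optimism at the scale of each target, which may be tiny or have rare large values. Lemma 2 proves this without any bound on the range.
- A triple uses up to order $T$ links, and the learner cannot choose how many samples each receives. Lemma 4 groups links according to how much the value falls, separately at each magnitude. This bounds their total error by Jensen gaps of truncated value differences. Lemma 5 shows that these gaps telescope along an episode.

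**Memory and computation complexity.** There are $O(\iota)$ live links, so the memory is $O(\iota^2HSA)$ numbers. Snapshots need not be copied. For each $(h,s)$, keep the episode $t'$ of its last access and the values $V_h^\tau(s)$ for $\tau\in\mathcal C(t')$. At its next access, in episode $t>t'$, every $\tau\in\mathcal C(t)$ with $\tau\le t'$ belongs to $\mathcal C(t')$. For $\tau>t'$, the snapshot equals the current value. Ensembles and counters are initialized lazily in the same way. A step therefore takes $O(\iota^2+A)$ operations.

### 4.2 Gap-dependent logarithmic regret guarantee

For $x=(h,s,a)$, let $\Delta_x=V_h^\star(s)-Q^\star(x)$, and let $\mathcal X_{\rm opt}=\{x:\Delta_x=0\}$.

**Assumption 1.** Some gap is positive. The smallest positive gap is denoted by $\Delta_{\min}$.

If the assumption fails, every policy is optimal.

**Theorem 2.** *Let $T\ge2$ and $\delta=1/T$. Under Assumption 1, Algorithm 1 satisfies both*
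$$\mathbb E[\mathrm{Regret}_T]\lesssim\frac{\iota^9H^3SA}{\Delta_{\min}}\tag{1}$$
*and*
$$\mathbb E[\mathrm{Regret}_T]\lesssim\iota^4\Bigg(\sum_{x:\Delta_x>0}\frac{(\sigma_x^\star)^2}{\Delta_x}+\frac{\mathsf{var}^{\rm c}\,|\mathcal X_{\rm opt}|}{\Delta_{\min}}\Bigg)+\iota^8H^{5/2}SA.\tag{2}$$

The proof is in Appendix D. The algorithm knows neither the gaps nor the variances. Bound (1) replaces $H^6$ by $H^3$ in Theorem 2 of Wang et al. (2025), at the price of a higher power of the logarithm.

Bound (2) can be compared with bonus-based results. In the model-free bound of Zhang et al. (2026), the coefficient of $1/\Delta_x$ is at least $H^3$ times the largest variance at that step, and the additive term is at least $H^5SA$. The model-based bound of S. Chen et al. (2025) has a worst-case total variance in place of $(\sigma^\star_x)^2$, and an additive term $H^4SA\max\{S,H\}$.

## 5 Conclusion

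Random learning rates suffice for minimax-optimal, variance-adaptive exploration with step-wise model-free updates. The guarantees concern the new algorithm, and we make no claim that RandQL or RandomizedQ attains them unchanged. We have not optimized constants or logarithmic factors, and we report no experiments. Natural next steps are to find practical ensemble sizes and to reduce the additive term in (2) to $H^2SA$.

## A Notation and Preliminaries

- $\mathcal F_t$ is the history before episode $t$, including past learning rates, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$.
- $s_h^t$ and $x_h^t$ are the state and triple at step $h$ of episode $t$.
- $L=\lfloor\log_2T\rfloor+1$. Thus $T<2^L$, $L\le2\iota$, $\sum_{m\le T}1/m\le L$, and $|\mathcal C(t)|\le L$ for $t\le T$.
- $\hat t=\min\mathcal C(t)$ is the largest power of two not exceeding $t$.
- $D^\tau=V^{p(\tau)}-V^\tau$.
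- $e^t(x)=Q^t(x)-r_x-P_xV^t$ is the *surplus*.
- $\mathcal G_t\in\mathcal F_t$ is the event that $e^u(x)\ge0$ for all $x$ and all $u\in[t]$. On this event, backward induction gives $V^u\ge V^\star$ for $u\le t$.

The tables always lie in $[0,H]$ and are nonincreasing in $t$. The intervals $[p(\tau),\tau)$ of a fixed level $\ell$ are disjoint, so
$$\sum_{\tau\text{ of level }\ell:\ u\le p(\tau)<\tau\le v}D^\tau\le V^u-V^v,\qquad\text{and hence}\qquad\sum_{\tau\le T}P_xD^\tau\le LH.\tag{3}$$

Within an episode, the step-$h$ table changes only after the step-$h$ action is chosen. So $\pi^t$ is greedy for $Q^t$ and is $\mathcal F_t$-measurable. Telescoping gives
$$(V_h^t-V_h^{\pi^t})(s)=\mathbb E_{\pi^t,h,s}\sum_{i\ge h}e^t(x_i),\qquad(V_h^\star-V_h^{\pi^t})(s)=\mathbb E_{\pi^t,h,s}\sum_{i\ge h}\Delta_{x_i}.\tag{4}$$
In such expectations, all $\mathcal F_t$-measurable functions are held fixed.

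**Lemma 1.** *Let $Y_t\in[0,b]$ be $\mathcal F_{t+1}$-measurable. For fixed $T$, each of the following holds with probability at least $1-\delta'$:*
$$\sum_{t\le T}Y_t\le2\sum_{t\le T}\mathbb E_tY_t+b\log\frac1{\delta'},\qquad\sum_{t\le T}\mathbb E_tY_t\le2\sum_{t\le T}Y_t+2b\log\frac1{\delta'}.$$

*Proof.* Take $b=1$. On $[0,1]$ we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. Hence $\exp\sum(Y_t-2\mathbb E_tY_t)$ and $\exp\sum(\frac12\mathbb E_tY_t-Y_t)$ are supermartingales. Apply Markov's inequality. ∎

## B Aggregated Weights and Optimism

### B.1 Concentration and anti-concentration of randomized averages

Dirichlet averages with one pseudo-observation at zero underlie the test of Gaffke (2005), whose validity was proved by Vlassis and Thomas (2026). We need a version with inflated variance, for which logarithmically many draws suffice, and we prove it directly.

**Lemma 2.** *Let $X_1,\dots,X_m$ be i.i.d. and nonnegative, with mean $\mu$ and variance $\sigma^2<\infty$. For $j\in[J]$, define*
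$$Z_{0,j}=0,\qquad Z_{i,j}=(1-w_{i,j})Z_{i-1,j}+w_{i,j}X_i,$$
*where the $w_{i,j}\sim\mathrm{Beta}(1/J,\,1+(i-1)/J)$ are independent of each other and of the data. Put $\gamma=e^{-8}/4$. With probability at least $1-9me^{-\gamma J}$,*
$$0\le\mu-\min_jZ_{m,j}\le\frac{8J\sigma}{\sqrt m}+\frac{64J^2\mu}{m}.\tag{5}$$

*Proof.* The case $\mu=0$ is trivial. By scaling, assume $\mu=1$, and put $Y_i=X_i-1\ge-1$.

Let $\xi_0\sim\mathrm{Gamma}(1)$ and $\xi_1,\dots,\xi_m\sim\mathrm{Gamma}(1/J)$ be independent, with unit scale. By the beta–gamma relation, the ratios $\xi_i/(\xi_0+\dots+\xi_i)$ are independent and have the laws of the $w_{i,j}$. Given the data, the $Z_{m,j}$ are therefore independent copies of
$$Z=\frac{\sum_{i=1}^m\xi_iX_i}{\sum_{i=0}^m\xi_i}.$$

*Step 1: an event for the data.* For $\lambda\in[0,1]$, let $M(\lambda)=\prod_i(1+\lambda Y_i)$, so that $\mathbb EM(\lambda)=1$. We bound its maximum by the argument of Blum and Kalai (1999).

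Let $\lambda^\star$ maximize $M$, and let $\alpha=1/(m+1)$. For every $\lambda\in[0,1]$, comparing factors gives
$$M((1-\alpha)\lambda^\star+\alpha\lambda)\ge(1-\alpha)^mM(\lambda^\star)\ge M(\lambda^\star)/e.$$
Hence $M(\lambda^\star)\le e(m+1)\int_0^1M$. By Markov's inequality, $\max M\le e^{J/8}$ except with probability $e(m+1)e^{-J/8}$.

*Step 2: anti-concentration.* Fix data with $\max M\le e^{J/8}$, and let $R=-\sum_{i\ge1}\xi_iY_i$. Then $Z\le1$ if and only if $R+\xi_0\ge0$. For $\lambda\in[0,1)$,
$$\phi(\lambda):=\mathbb Ee^{\lambda R}=M(\lambda)^{-1/J}\ge e^{-1/8}.$$
For $\lambda\in[0,1/4]$, define the continuous function
$$\psi(\lambda)=\log\frac{\phi(2\lambda)}{\phi(\lambda)^2}=\frac1J\sum_i\log\Big(1+\frac{\lambda^2Y_i^2}{1+2\lambda Y_i}\Big).$$
The Paley–Zygmund inequality gives
$$\mathbb P\big(e^{\lambda R}\ge\phi(\lambda)/2\big)\ge e^{-\psi(\lambda)}/4.\tag{6}$$
For $y\ge-1/8$ we have $\frac{4y^2}{1+4y}\le\frac{6y^2}{1+2y}$. Also, $\log(1+6z)\le6\log(1+z)$ for $z\ge0$. Thus $\psi(2\lambda)\le6\psi(\lambda)$ whenever $\lambda\le1/8$. There are two cases.

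- Suppose $\psi(1/8)\ge1$. Choose $\lambda\in(0,1/8]$ with $\psi(\lambda)=1$. Then $\phi(2\lambda)=e\,\phi(\lambda)^2\ge e^{3/4}>2$. Applying (6) at $2\lambda$ gives $\mathbb P(R\ge0)\ge e^{-6}/4$.
- Suppose $\psi(1/8)<1$. Since $\phi(1/8)/2\ge e^{-7/8}$, applying (6) at $1/8$ gives $\mathbb P(R\ge-7)\ge e^{-1}/4$. Independently, $\xi_0\ge7$ with probability $e^{-7}$.

In both cases $\mathbb P(Z\le1)\ge\gamma$. The left inequality in (5) therefore fails with probability at most
$$e(m+1)e^{-J/8}+(1-\gamma)^J\le7me^{-\gamma J}.$$

*Step 3: concentration.* Now average over both data and weights. For $z\in(0,1]$, the event $Z\le1-z$ implies $\xi_0-\sum_{i\ge1}\xi_i(Y_i+z)\ge0$. So for $\lambda\in[0,1/2]$,
$$\mathbb P(Z\le1-z)\le\frac1{1-\lambda}\Big(\mathbb E\,(1+\lambda(Y_1+z))^{-1/J}\Big)^m.$$
Taylor's theorem gives $(1+y)^{-1/J}\le1-y/J+8y^2/J$ for $y\ge-1/2$. Use $\mathbb E(Y_1+z)^2\le\sigma^2+z$ and take $\lambda=z/(16(\sigma^2+z))$. This yields
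$$\mathbb P(Z\le1-z)\le2\exp\Big(-\frac{mz^2}{32J(\sigma^2+z)}\Big).$$
The bound also holds for $z>1$, because $Z\ge0$.

For $z=8J\sigma/\sqrt m+64J^2/m$, we have $mz^2\ge32J^2(\sigma^2+z)$. By a union bound over $j$, the right inequality in (5) fails with probability at most $2Je^{-J}\le2e^{-\gamma J}$. ∎

### B.2 Consequences for Algorithm 1

Fix a triple $x$. The *mean* and *variance* of a link $(u,\tau)$ are $\mu=P_x(V^u-V^\tau)$ and $\sigma^2=\mathrm{Var}_x(V^u-V^\tau)$. If $x$ is visited in episode $t\in I_\tau$, the link's *error* is
$$\varepsilon^t(u,\tau)=\mu-\min_jZ_j^{u,\tau}(x),$$
evaluated just after that update.

**Lemma 3.** *There is an event $\mathcal E$ of probability at least $1-\delta/2$ on which the following hold for all $x$ and $T$.*

1. *$\mathcal G_t$ holds for every $t$.*
2. *If $t<t'$ are consecutive visits to $x$ and $b\in\mathcal C(t)$, then*
$$e^{t'}(x)\le P_x(V^t-V^{t'})+\varepsilon^t(0,b)+\sum_{\tau\in\mathcal C(t),\,\tau>b}\varepsilon^t(p(\tau),\tau).$$
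3. *Each error of a link lies in $[0,\mu]$. The sum of its errors at any $k$ distinct visits in $[T]$ is $\lesssim\iota\sigma\sqrt k+\iota^3\mu$.*

*Proof.* Generate in advance an i.i.d. list of next states for each triple, to be read in order. Also generate an independent list of learning rates for each ensemble member.

Fix $x$ and a link $(u,\tau)$, and condition on $\mathcal F_\tau$. The target $V^u-V^\tau$ is now fixed. The unread next states of $x$ are i.i.d. and independent of the link's rates. The ensemble after $m$ updates is a function of the first $m$ unread states and the first $m$ rates of each member. The policy affects only whether and when these updates occur. Lemma 2 therefore applies to this function for each $m\le|I_\tau|\le\tau$.

Let $\mathcal E$ be the event that (5) holds in all these cases. For $c\ge4/\gamma$,
$$\mathbb P(\mathcal E^c)\le2HSA\sum_{\tau\ge1}9\tau^2\Big(\frac\delta{3HSA\tau}\Big)^4\le\frac\delta2.$$

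On $\mathcal E$, induction along $\mathcal C(t)$ gives $B^\tau\le P_x(V^0-V^\tau)$. Hence $H-h-B^t\ge P_xV^t\ge P_xV^{t'}\ge0$ for all $t'\ge t$. The initial Q-value is also at least $r_x+P_xV^{t'}$. Since $Q^{t'}(x)$ is the minimum of the initial value and the earlier candidates, part 1 follows.

For part 2, the recursion for $B$ gives
$$B^t\ge\min_jZ_j^{0,b}(x)+\sum_{\tau\in\mathcal C(t),\,\tau>b}\min_jZ_j^{p(\tau),\tau}(x).$$
The means of these links sum to $H-h-P_xV^t$. Combine this with $Q^{t'}(x)\le r_x+H-h-B^t$.

Part 3 follows from $Z_j^{u,\tau}\ge0$ and (5). Distinct visits have distinct values of $m$, so $\sum m^{-1/2}\le2\sqrt k$ and $\sum m^{-1}\le L$. ∎

## C Analysis: Gap-independent Regret Bound

### C.1 Proof of Theorem 1

Fix $T$. For $f$ with values in $[0,H]$ and $\theta\ge0$, define the Jensen gap
$$g_x(f;\theta)=\min\{P_xf,\theta\}-P_x\min\{f,\theta\}\in[0,\theta].$$
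Since $\int_0^H\min\{y,\theta\}\,d\theta=Hy-y^2/2$ for $y\in[0,H]$,
$$\mathrm{Var}_x(f)=2\int_0^Hg_x(f;\theta)\,d\theta.\tag{7}$$
For $k\in[L]$, let $\theta_k=H2^{-k}$, and let $G_{x,k}(f)$ be the average of $g_x(f;\theta)$ over $\theta\in[\theta_k,2\theta_k]$. For $t\le T$, define
$$\Phi^t(x)=\sum_{k=1}^L\ \sum_{u,\tau\in\mathcal C(t),\ u<\tau}G_{x,k}(V^u-V^\tau),\qquad\Psi^t(x)=\iota^3\,\mathrm{Var}_x(V^{\hat t})+\iota^6H\,\Phi^t(x).$$
These functions are $\mathcal F_t$-measurable, and $0\le\Psi^t\lesssim\iota^9H^2$ always. The next two lemmas are proved in Appendices C.2 and C.3.

**Lemma 4 (Surplus of one triple).** *On $\mathcal E$, for every $x$ and every set $\mathcal T\subseteq[T]$ of episodes that visit $x$,*
$$\sum_{t\in\mathcal T}e^t(x)\lesssim\sqrt{\sum_{t\in\mathcal T}\Psi^t(x)}+\iota^4H.$$

**Lemma 5 (Sum along an episode).** *For $t\le T$, on $\mathcal G_t$,*
$$\mathbb E_t\sum_h\Psi^t(x_h^t)\lesssim\iota^3\mathsf{var}+\iota^9H\,(V_1^{\hat t}-V_1^{\pi^t})(s_1).$$
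*Moreover, $\mathbb E_{\pi^t,h,s}\sum_{i\ge h}\Psi^t(x_i)\lesssim\iota^9H^2$ for every $(h,s)$.*

For each $T$, use Lemma 1 twice with $\delta'=\delta/(8T^2)$. Apply its first inequality to $\sum_h\Psi^t(x_h^t)$, and its second to $\sum_h(e^t(x_h^t))_+\le H^2$. These inequalities for all $T$, together with $\mathcal E$, hold with probability at least $1-\delta$. We work on that event.

Put
$$\mathcal R=\sum_{t\le T}(V_1^t-V_1^{\pi^t})(s_1),\qquad\Omega=\sum_{t\le T}\sum_h\Psi^t(x_h^t).$$
By optimism, $\mathrm{Regret}_T\le\mathcal R$. Identity (4), Lemma 4 and Cauchy–Schwarz over the $HSA$ triples give
$$\mathcal R\lesssim\sum_{t,h}e^t(x_h^t)+\iota H^2\lesssim\sqrt{HSA\,\Omega}+\iota^4H^2SA.\tag{8}$$

Since $\hat t\ge\lceil t/2\rceil$ and the values are nonincreasing,
$$\sum_{t\le T}(V_1^{\hat t}-V_1^{\pi^t})(s_1)\le\mathrm{Regret}_T+2\sum_{t\le T}(V_1^t-V_1^\star)(s_1)\le3\mathcal R.$$
Lemma 5 therefore gives $\Omega\lesssim\iota^3\mathsf{var}\,T+\iota^9H\mathcal R+\iota^{10}H^3$. Substituting in (8),
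$$\mathcal R\lesssim\sqrt{\iota^3\mathsf{var}\cdot HSAT}+\sqrt{\iota^9H^2SA\,\mathcal R}+\iota^5H^2SA.$$
Solving for $\mathcal R$ proves the first claim.

The second claim follows from $\mathsf{var}\le H^2$ and $\mathrm{Regret}_T\le HT$. Indeed, $H^2SA\le\sqrt{H^3SAT}$ when $T\ge HSA$, and $HT\le\sqrt{H^3SAT}$ otherwise. ∎

### C.2 Proof of Lemma 4

Write $n_\tau=|\mathcal T\cap I_\tau|$ and $G_k=G_{x,k}$.

**Step 1: reduction to variances.** The first visit to $x$ has surplus at most $H$. For each other $t'\in\mathcal T$, let $t$ be the preceding visit, and use Lemma 3(2) with $b=\hat t$. The terms $P_x(V^t-V^{t'})$ sum to at most $H$.

Since $p(\hat t)=0$, every link used has the form $(p(\tau),\tau)$. This link appears exactly when $t\in I_\tau$, and all but at most one of the corresponding $t'$ also lie in $I_\tau$. Bound the exceptional error by the link's mean, and the others by Lemma 3(3). With (3), this gives
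$$\sum_{t\in\mathcal T}e^t(x)\lesssim\iota\sum_{\tau\le T}\sqrt{n_\tau\mathrm{Var}_x(D^\tau)}+\iota^4H.\tag{9}$$

**Step 2: powers of two.** If $\tau$ is a power of two, then $\mathrm{Var}_x(D^\tau)=\mathrm{Var}_x(V^\tau)$, and $\hat t=\tau$ on $I_\tau$. By Cauchy–Schwarz, these indices contribute at most
$$\sqrt{L\sum_{t\in\mathcal T}\mathrm{Var}_x(V^{\hat t})}$$
to the sum on the right of (9).

For the remaining indices, (7) and $g_x(f;\theta)\le\theta$ give
$$\sqrt{\mathrm{Var}_x(D^\tau)}\le\theta_L+\sum_{k=1}^L\sqrt{2\theta_kG_k(D^\tau)}.\tag{10}$$
The term $\theta_L$ contributes at most $\theta_L\sum_\tau n_\tau\le\theta_LLT\le LH$.

**Step 3: a partition of time.** Fix $k\in[L]$ and a level $\ell<L$. Let $\mathcal N_\ell$ be the set of level-$\ell$ indices $\tau$ that have $n_\tau>0$ and are not powers of two. For this step and the next, read $V^v$ as $V^T$ when $v>T$.

Start with the intervals $[2^i,2^{i+1})$ for $\ell<i<L$. Repeatedly halve any interval $[u,v)$ for which
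$$v-u>2^{\ell+1}\qquad\text{and}\qquad P_x(V^u-V^v)>\theta_k.$$
Call the final intervals *cells*. Halved intervals of the same length are disjoint, so there are at most $H/\theta_k$ of each length. The number of cells is thus at most $L+LH/\theta_k\le2LH/\theta_k$.

For $\tau\in\mathcal N_\ell$, the dyadic interval $[\tau-2^\ell,\tau+2^\ell)$ lies in a single cell $[u,v)$. The endpoint $u$ is positive and is obtained from $\tau$ by zeroing its lowest binary digits. Hence $u\in\mathcal C(\tau)$ and $u<\tau$.

**Step 4: one cell.** Let $\tau_1<\dots<\tau_d$ be the members of $\mathcal N_\ell$ in a cell $[u,v)$. We claim that
$$\sum_{j\le i}G_k(D^{\tau_j})\le G_k(V^u-V^{\tau_i})\qquad\text{for all }i\le d.\tag{11}$$

If $v-u=2^{\ell+1}$, the only possible index has $p(\tau_1)=u$, and (11) is an equality.

Otherwise $P_x(V^u-V^v)\le\theta_k$, so every function $f$ appearing in (11) has $P_xf\le\theta_k$. For $\theta\ge\theta_k$, this gives $g_x(f;\theta)=P_x(f-\theta)_+$. The map $y\mapsto(y-\theta)_+$ is nondecreasing and superadditive on $[0,\infty)$. Also, $\sum_{j\le i}D^{\tau_j}\le V^u-V^{\tau_i}$ by (3). Averaging over $\theta$ proves (11).

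Let $N_i=\sum_{j\ge i}n_{\tau_j}$. Then $\sum_in_{\tau_i}/N_i\le\sum_{m\le T}1/m\le L$. Cauchy–Schwarz, an exchange of sums and (11) give
$$\Big(\sum_i\sqrt{n_{\tau_i}G_k(D^{\tau_i})}\Big)^2\le L\sum_iN_iG_k(D^{\tau_i})\le L\sum_in_{\tau_i}G_k(V^u-V^{\tau_i}).\tag{12}$$

**Step 5: summation.** Put
$$W_{\ell,k}=\sum_{\tau\in\mathcal N_\ell}n_\tau\sum_{u\in\mathcal C(\tau),\,u<\tau}G_k(V^u-V^\tau).$$
By (12) and Cauchy–Schwarz over the cells,
$$\sum_{\tau\in\mathcal N_\ell}\sqrt{2\theta_kn_\tau G_k(D^\tau)}\le\sqrt{2\theta_k\cdot\frac{2LH}{\theta_k}\cdot LW_{\ell,k}}=2L\sqrt{HW_{\ell,k}}.$$
For $t\in I_\tau$ we have $\mathcal C(\tau)\subseteq\mathcal C(t)$, so $\sum_{\ell,k}W_{\ell,k}\le\sum_{t\in\mathcal T}\Phi^t(x)$. Sum over the $L^2$ pairs $(\ell,k)$, and use (10) and Step 2:
$$\sum_{\tau\le T}\sqrt{n_\tau\mathrm{Var}_x(D^\tau)}\le\sqrt{L\sum_{t\in\mathcal T}\mathrm{Var}_x(V^{\hat t})}+2L^2\sqrt{H\sum_{t\in\mathcal T}\Phi^t(x)}+LH.$$
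Substituting in (9) proves the lemma. ∎

### C.3 Proof of Lemma 5

Call $U$ a *supersolution* for a policy $\pi$ if $0\le U\le H$, $U_{H+1}=0$, and $U_h(s)\ge r_x+P_xU$ whenever $x=(h,s,\pi_h(s))$. Both $V^\pi$ and $V^\star$ are supersolutions. On $\mathcal G_t$, so is $V^u$ for every $u\in[t]$ and every $\pi$.

Let $\varphi(y)=2Hy-y^2$, which increases on $[0,H]$. For a supersolution $U$ and $x=(h,s,\pi_h(s))$,
$$\mathrm{Var}_x(U)=\varphi(P_xU)-P_x\varphi(U)\le\varphi(U_h(s))-P_x\varphi(U).$$
Telescoping gives
$$\mathbb E_{\pi,h,s}\sum_{i\ge h}\mathrm{Var}_{x_i}(U)\le\min\{H^2,\,2HU_h(s)\}.\tag{13}$$

Next let $U\ge V$ be two supersolutions, and put
$$W=\min\{U,V+\theta\}=V+\min\{U-V,\theta\}.$$
Then $W_{H+1}=0$, and for $x=(h,s,\pi_h(s))$,
$$W_h(s)\ge r_x+\min\{P_xU,\,P_xV+\theta\}=r_x+P_xW+g_x(U-V;\theta).$$
Telescoping and using $W\le U$, we get, for every $\theta\ge0$,
$$\mathbb E_{\pi,h,s}\sum_{i\ge h}g_{x_i}(U-V;\theta)\le(U_h-V_h^\pi)(s).\tag{14}$$

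The function $\Phi^t$ has at most $L^3$ terms, and $V^u\le V^{\hat t}$ for $u\in\mathcal C(t)$. So (14) gives
$$\mathbb E_{\pi^t,h,s}\sum_{i\ge h}\Phi^t(x_i)\le L^3(V_h^{\hat t}-V_h^{\pi^t})(s)\le L^3H.\tag{15}$$
Together with (13), this proves the second claim of the lemma.

For the first claim, choose $V\in\{V^\star,V^{\pi^t}\}$ whose total variance under $\pi^t$ is at most $\mathsf{var}$. We have
$$\mathrm{Var}_x(V^{\hat t})\le2\mathrm{Var}_x(V)+2\mathrm{Var}_x(V^{\hat t}-V).$$
By (7) and (14),
$$\mathbb E_t\sum_h\mathrm{Var}_{x_h^t}(V^{\hat t})\le2\,\mathsf{var}+4H(V_1^{\hat t}-V_1^{\pi^t})(s_1).$$
Combining this with the first inequality in (15) finishes the proof. ∎

## D Analysis: Gap-dependent Regret Bound

We count surpluses only on selected final parts of episodes. A *selection* is a sequence of random steps $\nu_t\in[H+1]$, $t\le T$, with two properties:

- the event $\{\nu_t\le h\}$ is determined by $\mathcal F_t$ and $s_1^t,\dots,s_h^t$;
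- $\nu_t=H+1$ outside $\mathcal G_t$.

For $x=(h,s,a)$, let $\mathcal T_x=\{t\le T:x_h^t=x,\ \nu_t\le h\}$. Define
$$K(\nu)=\sum_{t\le T}\mathbb P(\nu_t\le H),\qquad E(\nu)=\mathbb E\sum_{t\le T}(V^t_{\nu_t}-V^{\pi^t}_{\nu_t})(s^t_{\nu_t}).$$
By the Markov property and (4), $E(\nu)=\mathbb E\sum_x\sum_{t\in\mathcal T_x}e^t(x)$. Since $\delta=1/T$, the event $\mathcal E^c$ contributes at most $H^2$ to this expectation.

The second claim of Lemma 5 gives $\mathbb E\sum_x\sum_{t\in\mathcal T_x}\Psi^t(x)\lesssim\iota^9H^2K(\nu)$. Lemma 4, Cauchy–Schwarz and Jensen's inequality then give
$$E(\nu)\lesssim\sqrt{\iota^9H^3SA\,K(\nu)}+\iota^4H^2SA.\tag{16}$$

For the finer bound, let
$$\Sigma_x=\sum_{t\le T:\ x\text{ is visited in episode }t}P_x\big[(V^t-V^\star)^2\big].$$
The next two lemmas are proved in Appendices D.1 and D.2.

**Lemma 6.** *On $\mathcal E$, for every $x$ and every set $\mathcal T\subseteq[T]$ of episodes that visit $x$,*
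$$\sum_{t\in\mathcal T}e^t(x)\lesssim\iota^2\sigma_x^\star\sqrt{|\mathcal T|}+\iota^3\sqrt{\Sigma_x}+\iota^5H.$$

**Lemma 7.** $\mathbb E\sum_x\Sigma_x\lesssim\iota^{10}H^4SA$.

Write $N_x=\mathbb E|\mathcal T_x|$. Summing Lemma 6 over $x$ and using Lemma 7 gives, for any selection,
$$E(\nu)\lesssim\iota^2\sum_x\sigma_x^\star\sqrt{N_x}+\iota^8H^{5/2}SA.\tag{17}$$

**Proof of Theorem 2.** On $\mathcal G_t$, let $\nu_t$ be the first step of episode $t$ with a positive gap. Set $\nu_t=H+1$ if there is no such step or if $\mathcal G_t$ fails. This is a selection.

Let $R=\sum_x\Delta_xN_x$. Gaps before $\nu_t$ vanish on $\mathcal G_t$, so (4) and optimism give
$$\mathbb E[\mathrm{Regret}_T]\le R+H,$$
$$\Delta_{\min}K(\nu)\le R=\mathbb E\sum_t(V^\star_{\nu_t}-V^{\pi^t}_{\nu_t})(s^t_{\nu_t})\le E(\nu).$$
By (16),
$$R\lesssim\sqrt{\iota^9H^3SA\,R/\Delta_{\min}}+\iota^4H^2SA.$$
Solving for $R$ and using $\Delta_{\min}\le H$ proves (1).

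By the Markov property, $\sum_x(\sigma^\star_x)^2N_x\le\mathsf{var}^{\rm c}K(\nu)\le\mathsf{var}^{\rm c}R/\Delta_{\min}$. Apply Cauchy–Schwarz separately to suboptimal and optimal triples:
$$\sum_x\sigma_x^\star\sqrt{N_x}\le\sqrt{R\sum_{x:\Delta_x>0}\frac{(\sigma_x^\star)^2}{\Delta_x}}+\sqrt{\frac{R\,\mathsf{var}^{\rm c}|\mathcal X_{\rm opt}|}{\Delta_{\min}}}.$$
Substituting in (17) and solving for $R$ proves (2). ∎

### D.1 Proof of Lemma 6

Here the links $(0,b)$ let a triple bypass old snapshots. Let $t_1<t_2<\cdots$ be all the visits to $x$ in $[T]$. For $0\le i<L$, put
$$\mathcal M_i=\{n\in[2^i,2^{i+1}):t_{n+1}\in\mathcal T\}.$$
We consider only nonempty $\mathcal M_i$. Fix one, and let $v=t_{2^i}$ and $q_i=P_x[(V^v-V^\star)^2]$.

For $n\in\mathcal M_i$, bound $e^{t_{n+1}}(x)$ by Lemma 3(2) with
$$b=\min\{\tau\in\mathcal C(t_n):\tau\ge v\}.$$
This set contains $t_n$, so $b$ exists. Two kinds of links occur.

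*The links $(0,b)$.* We have $p(b)<v\le b$, and each level contains at most one such $b$. So at most $L$ of these links occur, and each $n$ uses exactly one. Their means are at most $H$. Since $V^\star\le V^b\le V^v$, their standard deviations are at most $\sigma_x^\star+\sqrt{q_i}$.

*The links $(p(\tau),\tau)$ with $\tau>b$.* These have $p(\tau)\ge v$. By (3) and optimism, the corresponding $D^\tau$ of one level sum to at most $V^v-V^\star$. Over all levels, their variances therefore sum to at most $Lq_i$, and their means to at most $LH$. Each $n$ uses at most $L$ of them.

By Lemma 3(3) and Cauchy–Schwarz, the link errors for $n\in\mathcal M_i$ total
$$\lesssim\iota\sigma_x^\star\sqrt{L|\mathcal M_i|}+\iota L\sqrt{2^iq_i}+\iota^4H.\tag{18}$$
By monotonicity,
$$2^iq_i\le2\sum_{2^{i-1}<n\le2^i}P_x[(V^{t_n}-V^\star)^2],$$
so $\sum_i2^iq_i\le2\Sigma_x$. Also, $\sum_i|\mathcal M_i|\le|\mathcal T|$. Sum (18) over $i$ by Cauchy–Schwarz. The first visit and the terms $P_x(V^{t_n}-V^{t_{n+1}})$ add at most $2H$, and the lemma follows. ∎

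### D.2 Proof of Lemma 7

Since $V^t$ is $\mathcal F_t$-measurable,
$$\mathbb E\sum_x\Sigma_x=\sum_{h=2}^H\sum_{t\le T}\mathbb E\big[(V_h^t-V_h^\star)^2(s_h^t)\big].$$

Fix $h$ and $z\in(0,H]$. Let $\nu_t=h$ if $\mathcal G_t$ holds and $(V_h^t-V_h^\star)(s_h^t)>z$, and let $\nu_t=H+1$ otherwise. Write $K_z=K(\nu)$. Then $zK_z\le E(\nu)$, so (16) gives $K_z\lesssim\iota^9H^3SA/z^2$. Trivially, $K_z\le T$.

The events $\mathcal G_t^c$ contribute at most $H^2$ in total for this $h$. Splitting the integral below at $H/\sqrt T$, we obtain
$$\sum_{t\le T}\mathbb E\big[(V_h^t-V_h^\star)^2(s_h^t)\big]\le H^2+\int_0^H2zK_z\,dz\lesssim\iota^{10}H^3SA.$$
Summing over $h$ completes the proof. ∎
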